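# Fastest Electric Vehicle Routes with Recharging in Near-Linear Time, up to a Small Energy Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

An electric vehicle (EV) can regain energy at battery switch stations, at chargers, on charging lanes and by braking. We study the EV shortest travel time path problem in a model that permits all of these. Each of the $m$ arcs of a directed network has a nonnegative integer travel time and an unrelated integer energy consumption of either sign. The battery saturates at its capacity, and cycles may gain energy. The problem is NP-hard. We present a randomized algorithm with expected running time $m\varepsilon^{-9}\,\mathrm{polylog}(mW/\varepsilon)$, where $W$ bounds the input numbers. With high probability, it finds a route from a fully charged start to every reachable vertex that is *no slower than the optimum* and is feasible once positive consumptions are multiplied by $1-\varepsilon$. The routes are represented implicitly, and the number of recharges is unrestricted. When battery-swaps are the only source of energy, the relaxation amounts to a battery that is larger by a factor of $1+O(\varepsilon)$.

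**Keywords.** *Approximation algorithm, electric vehicle, constrained shortest path, negative cycle, near-linear time*

## 1 Introduction

A route planner for electric vehicles must choose the roads and the recharging stops together. A fast road may drain the battery and force a long stop, while a slow road may avoid one. Road networks are very large, so the planner should ideally take little more time than it needs to read the network.

Liao, Lu and Shen [18] studied this task as the *EV shortest travel time path problem*. In their model, energy is measured in driving time and is restored by battery-swaps. They compute the distances between all pairs of stations and then run an $O(kn^2)$-time dynamic program, where $k$ limits the number of swaps. They also point out that their recurrence resists acceleration. Any method that starts a separate search from every station takes at least quadratic time in the worst case.

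In this paper, we show that a small energy margin removes this bottleneck, even in a much more general model. Time and energy are independent, and any arc may add energy to the battery. Three difficulties then arise that are absent when a resource is only spent. First, the charge rises and falls, so a dynamic program cannot be evaluated in order of charge. Second, an optimal route can be exponentially long, so rounding errors must not accumulate. Third, combining time and energy into one weight creates negative cycles, and a bounded battery may be unable to traverse them.

Call a route *$\varepsilon$-feasible* if it is feasible after every positive consumption is multiplied by $1-\varepsilon$. All data are integers of absolute value at most $W$, and $\tilde O$ hides factors polylogarithmic in $mW/\varepsilon$.

**Our contribution.** We obtain the following results.

1. In expected $\tilde O(m/\varepsilon^9)$ time, we compute implicit $\varepsilon$-feasible routes from a source. With high probability, every reachable vertex gets a route that is no slower than its fastest feasible route (Theorem 4.7). The vehicle starts fully charged. Each vertex may also impose its own ceiling on the charge, provided that no ceiling is below an $\varepsilon$ fraction of the capacity. Ceilings allow partial initial charges and concave charging curves.

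2. Within the same bounds, we compute routes that are *exactly* feasible and no slower than any route that would survive an increase of all positive consumptions by a factor of $1+\varepsilon$ (Corollary 5.1).

3. For battery-swaps with arbitrary swap times and nonnegative consumption on roads, it suffices to enlarge the battery by a factor of $1+\varepsilon$. This extends to regenerative braking if the range of potential energy is a bounded multiple of the capacity and a fixed fraction of the energy drawn is dissipated (Corollary 5.2).

## 2 Preliminaries

Without energy gains, our problem is the NP-hard *restricted shortest path problem* [13]. Hassin [14], Lorenz and Raz [19] and Goel *et al.* [12] gave approximation schemes, the fastest of which take $\tilde O(mn/\varepsilon)$ time on $n$ vertices. Bernstein [6] obtained an almost linear bicriteria scheme for undirected graphs. Ashvinkumar, Bernstein and Karczmarz [4] broke the $mn$ bound for directed graphs, and Ashvinkumar [3] recently gave a deterministic near-linear time approximation algorithm. In that problem the resource is never replenished, and we claim nothing new for it.

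Replenishment appears in the gas station problem of Khuller *et al.* [16] and in the work of Smith *et al.* [21]. Artmeier *et al.* [2] and Eisner *et al.* [11] studied saturating batteries with regenerative braking. For fastest routes with charging stops, Baum *et al.* [5] engineered exact algorithms with exponential worst-case time, and Strehler *et al.* [22] gave a fully polynomial approximation scheme. Dorfman *et al.* [9, 10] allow energy-gaining cycles, but maximize the final charge and ignore travel time. Table 1 compares these results. To our knowledge, no near-linear time scheme was known even for battery-swaps alone.

| Reference | Energy gains | Guarantee | Running time |
|---|---|---|---|
| [18] | swaps; energy equals time | exact, at most $k$ swaps | $O(kn^2)$, given all distances |
| [12] | none | optimal time, relaxed budget | $\tilde O(mn/\varepsilon)$ |
| [3] | none | approximate | near-linear |
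| [22] | charging stops | approximation scheme | polynomial |
| see [9] | arbitrary | exact, travel time ignored | $O(mn+n^2\log n)$ |
| This paper | arbitrary | optimal time, $\varepsilon$-feasible | $\tilde O(m/\varepsilon^9)$, randomized |

Table 1: Algorithms for routes from a single source

Several of our ingredients are standard: rounding the resource [14], pricing it [13], vertex potentials [15], processing labels in time buckets [20], and exponential potential functions [1]. The use of low-diameter decompositions to control negative weights is due to Bernstein, Nanongkai and Wulff-Nilsen [7], and such decompositions were applied to restricted paths in [4]. We rely on two results of Bringmann, Cassis and Fischer [8] for directed graphs with integer weights.

**Theorem 2.1** ([8]). *Given a source, a Las Vegas algorithm returns a shortest path tree or a negative cycle in expected $\tilde O(m)$ time.*

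**Theorem 2.2** ([8, Theorem 5]). *There is an integer $\chi=O(\log^3 n)$ with the following property. Given nonnegative arc lengths $\mathrm{len}$ and $D>0$, one can sample an arc set $X$ in expected $\tilde O(m+n)$ time such that:*

- *any two vertices in the same strongly connected component of $G-X$ are at distance at most $D$ in $G-X$;*
- *$\Pr[e\in X]\le \chi\,\mathrm{len}(e)/D+n^{-3}$ for every arc $e$.*

## 3 Electric Vehicle Shortest Travel Time Path with Recharging

### 3.1 The general model

Let $G=(V,E)$ be a directed graph with source $s$, and let $0<\varepsilon<1$. Each arc $e$ has a time $t(e)\ge0$ and a consumption $c(e)$, where a negative consumption is a gain. The battery capacity is $U>0$. Each vertex has a *ceiling* $U(v)\in[\varepsilon U,U]$, and in the basic case $U(v)=U$ everywhere.

A *route* is a walk from $s$. A *position* is an occurrence of a vertex on a walk, and we use the same symbol for the position and its vertex. We write $P[x,y]$ for the part of $P$ between positions $x$ and $y$. Functions on arcs extend to walks by summation. In particular, we use $c^+(e)=\max\{c(e),0\}$ and the *variation* $\mathrm{var}(e)=|c(e)|$.

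The vehicle starts with charge $U(s)$. Traversing $e=(u,v)$ changes the charge from $q$ to $\min\{U(v),q-c(e)\}$. A route is *feasible* if its charge is never negative. By induction, the charge at $y$ is the minimum of $U(x)-c(P[x,y])$ over the positions $x\le y$. Hence $P$ is feasible if and only if

$$c(P[x,y])\le U(x)\qquad\text{for all positions }x\le y. \tag{1}$$

It is *$\varepsilon$-feasible* if (1) holds with $c-\varepsilon c^+$ in place of $c$. Let $OPT(v)$ be the minimum time of a feasible route to $v$, and call $v$ *reachable* if such a route exists.

The usual ways of recharging fit this model.

- A battery-swap at $v$ is a loop with consumption $-U$, whose time is the swap time.
- A descent or a charging lane is an arc with negative consumption.
- Suppose a charger at $v$ supplies whole units, taking time $r_i$ per unit up to charge $u_i$. Here $r_1\le r_2\le\cdots$ and $\varepsilon U\le u_1<u_2<\cdots$. Add a vertex $v_i$ with ceiling $u_i$ and a loop of consumption $-1$ and time $r_i$. Add arcs $(v,v_i)$ carrying the setup time, and free arcs $(v_i,v_{i+1})$ and $(v_i,v)$.

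### 3.2 Normalization and parameters

We subdivide every arc twice. The new vertices have ceiling $U$, and the last of the three arcs carries the time and the consumption. Thus we may assume that $G$ is simple and $4\le n=O(m)$.

For each reachable vertex, fix a fastest feasible route that repeats no pair of vertex and charge. We call these the *reference routes*. Each has fewer than $M=n(U+1)$ arcs.

Replace every time $t(e)$ by $Mt(e)+1$. A route that is no slower than a reference route under the new times is also no slower under the old ones. From now on, all times are positive integers, and every reference route takes time at most $T=M(MW+1)$. We also divide all energies by $U$, so that $U=1$.

Set

$$\rho=\frac1{\lceil 4/\varepsilon\rceil},\qquad \Lambda=\lceil\ln(T+1)\rceil,\qquad K=\frac{2880\chi}{\rho^2},\qquad \eta=\frac{\rho^2}{8K^2\Lambda},$$

$$\sigma=\frac{5\eta}{\rho},\qquad D=36\chi\sigma,\qquad R=\frac{16D}{\rho}=K\eta,\qquad \gamma=\frac{4R^2}{\eta}=\frac{\rho^2}{2\Lambda}.$$

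The quantities $\eta<\sigma<D<R<\gamma$ are amounts of energy. We spend the margin in two parts, by defining

$$c_1=c-\rho\,\mathrm{var},\qquad c_2=c-2\rho\,\mathrm{var}.$$

Since $\rho\le1/4$, every walk satisfies $-\frac32\mathrm{var}\le c_2\le c_1\le c\le\mathrm{var}$.

A *price* converts energy into time. The first price is $1/\gamma$. Each further price is $1+1/K$ times its predecessor, rounded down to a multiple of $\eta$, and we stop after passing $(T+1)/\gamma$. Consecutive prices have ratio at least $1+1/(2K)$, so there are $O(K\Lambda)$ prices. For every $S\in[1,T+1]$, some price $\lambda$ satisfies

$$S/\gamma\le\lambda\le(1+1/K)\,S/\gamma. \tag{2}$$

After clearing denominators, all weights to which we apply Theorems 2.1 and 2.2 are integers of size polynomial in $mW/\varepsilon$.

## 4 Near-Linear Time EV Routing

The algorithm stores earliest arrival times for a grid of charges. Rounding to the grid after every arc would lose too much energy. We therefore also move between grid points by searches that minimize time plus priced energy, without rounding the energy.

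In the analysis, our vehicle follows a reference route. It may hold less charge than the reference vehicle, but only if it is ahead in time. The larger its lead, the higher the price it puts on energy.

### 4.1 The table

Let $q_{\min}=-\gamma\Lambda-R$, which is a multiple of $\eta$. For every vertex $v$ and every multiple $q$ of $\eta$ in $[q_{\min},U(v)]$, there is an entry $A[v,q]$, initially $\infty$. A finite entry comes with a route to $v$ of time at most $A[v,q]$. We call $q$ its *nominal charge*.

To *propose* $(v,r,\tau)$, round $\min\{r,U(v)\}$ down to a multiple $q$ of $\eta$. If $q\ge q_{\min}$ and $\tau<A[v,q]$, set $A[v,q]=\tau$ and record the route that caused the proposal.

There is one *search* for each pair $(q,\lambda)$ of a nominal charge and a price. It works in the subgraph $G_q$ that consists of the vertices with $U(v)\ge q-2\sigma$ and the arcs between them with $\mathrm{var}(e)\le\sigma$. It uses the signed weight and the length

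$$\ell(e)=t(e)/\lambda+c_1(e),\qquad \mathrm{len}(e)=t(e)/\lambda+\mathrm{var}(e).$$

### 4.2 Energy-gaining cycles

Fix a search $(q,\lambda)$. A *pump* at $v$ is a closed walk $Z$ from $v$ in $G_q$ with

$$t(Z)/\lambda+c_2(Z)\le-D,\qquad \mathrm{var}(Z)\le10D/\rho.$$

Thus a pump obtains energy below the current price and needs little room in the battery. The next lemma destroys all negative cycles, while any given short walk is likely to survive or to meet a pump.

**Lemma 4.1.** *In expected $\tilde O(m)$ time, one can compute pumps at some vertices, a subgraph $H$ of $G_q$, and a function $\pi$ such that:*

*(a) $\ell(e)+\pi(u)-\pi(v)\ge0$ for every arc $e=(u,v)$ of $H$;*

*(b) for each fixed walk $Q$ in $G_q$ with $\mathrm{len}(Q)\le9\sigma$, with probability at least $1/2$, every arc of $Q$ lies in $H$ or has a computed pump at its tail.*

*Proof.* Delete the arcs of $G_q$ of length greater than $D$. Apply Theorem 2.2, keeping all $n$ vertices, and delete $X$. Apply Theorem 2.1 with weights $\ell$ to each strongly connected component that remains.

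Obtain $H$ by also deleting the arcs inside every component that has a negative cycle. Then $H$ has no negative cycle, and distances from an added source joined to all vertices give (a).

Suppose a component contains a cycle $C$ with $\ell(C)<0$. Then $t(C)/\lambda<-c_1(C)\le2\,\mathrm{var}(C)$, so $\mathrm{len}(C)<3\,\mathrm{var}(C)$. For $f=t/\lambda+c_2+\frac\rho3\mathrm{len}$, it follows that

$$f(C)=\ell(C)-\rho\,\mathrm{var}(C)+\tfrac\rho3\mathrm{len}(C)<0.$$

Rotate $C$ so that it starts where its prefix sum of $f$ is largest. Then every prefix of the infinite repetition of $C$ has $f\le0$. Let $C'$ be the shortest such prefix with length at least $9D/\rho$. It satisfies

$$t(C')/\lambda+c_2(C')\le-3D,\qquad \mathrm{len}(C')\le9D/\rho+D.$$

For a vertex $v$ of the component, take a shortest path from $v$ to the start of $C'$, then $C'$, and then a shortest path back to $v$. Each connecting path has length at most $D$, and $t/\lambda+c_2\le\mathrm{len}$. The closed walk therefore has $t/\lambda+c_2\le-D$ and length at most $9D/\rho+3D\le10D/\rho$. Hence it is a pump.

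Two shortest path trees inside the component give all the connecting paths. We store $C'$ as a number of full turns and a remainder, so the time and consumption of each pump are available without expanding it.

Finally, no arc of $Q$ is longer than $D$, and $Q$ has at most $n^2$ distinct arcs. It meets $X$ with probability at most $9\chi\sigma/D+1/n\le1/2$. If it avoids $X$, then each of its arcs outside $H$ lies in a component whose vertices all have pumps. □

For each search, we apply the lemma $N$ times independently, obtaining $(H_1,\pi_1),\ldots,(H_N,\pi_N)$. We keep one pump at every vertex that receives any. A walk is *preserved* if the event in (b) occurs in at least one repetition.

Let $\mathcal E$ be the following event: in every search, every subwalk of a reference route that lies in $G_q$ and has length at most $9\sigma$ is preserved. The reference routes have at most $nM^2$ subwalks. By the union bound, some $N=O(\log(mW/\varepsilon))$ gives $\Pr[\mathcal E]\ge1-1/m$.

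### 4.3 The priced searches

In search $(q,\lambda)$, let $p=\lfloor\eta\lambda\rfloor+1$, so that $p-1\le\eta\lambda<p$. A *window* is a time interval $[\theta,\theta+p)$, where $\theta$ is a multiple of $p$. Each window has a list of labels, called its *sources*.

A *label* consists of an integer time $\tau$ and a walk $Y$ in $G_q$, stored by a pointer. It sits at the last vertex of $Y$. Its *key* is $\tau/\lambda+c_1(Y)$, and it is *live* if $\mathrm{var}(Y)\le\sigma$. Labels are created in two ways.

- The *seed* of $A[v,q]$ has the empty walk at $v$. Its time is $A[v,q]$ rounded up to a multiple of $p$. It is a source of the window starting at that time.
- The *extension* of a live label $(\tau,Y)$ along an arc $e$ of $G_q$ is $(\tau+t(e),Ye)$. Its key is the old key plus $\ell(e)$.

To *report* a pair $(\tau,Y)$ with $Y$ ending at $v$ means to propose $(v,q-c_2(Y),\tau)$. Every label is reported when it is created. If its vertex has a pump $Z$, then $(\tau+t(Z),YZ)$ is reported as well, but it does not become a label.

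Every label has $\mathrm{var}(Y)\le2\sigma$. Consequently, every prefix $Y'$ of a reported walk satisfies

$$|c_2(Y')|\le\tfrac32(2\sigma+10D/\rho)\le R-4\sigma. \tag{3}$$

All searches share one clock, as shown in Algorithm 1.

**Algorithm 1:** Compute $\varepsilon$-feasible routes from $s$

**Input:** the normalized network and $\varepsilon$;
**Output:** a route to every vertex that has a finite entry;

1. For every search, compute the pumps and the pairs $(H_i,\pi_i)$.
2. Propose $(s,U(s),0)$.
3. Visit the integer times $\theta$ in increasing order, using a priority queue to skip those at which nothing happens. At time $\theta$:
   - (a) While some unsettled entry has $A[v,q]=\theta$, *settle* it as follows. Propose $(v,q-\eta,\theta)$. Propose $(v',q-c_2(e),\theta+t(e))$ for every arc $e=(v,v')$ of $G$. Create its seed in search $(q,\lambda)$ for every price $\lambda$.
   - (b) Then call RunWindow$(q,\lambda,\theta)$ for every search that has a window starting at $\theta$ with at least one source.
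4. For each vertex, return the route of its smallest entry.

In a search, a vertex is *retired* for the window starting at $\theta$ if the search has already scanned a label there with time less than $\theta-5\sigma\lambda$.

**Procedure RunWindow$(q,\lambda,\theta)$.** For $i=1,\ldots,N$, perform the following *run*.

1. Put the sources of the window into a new queue. A label at $v$ has priority equal to its key minus $\pi_i(v)$.
2. While the queue is nonempty, remove a label of minimum priority, say at $v$. Skip it if $v$ is retired or has already been scanned in this run. Otherwise *scan* it.
3. Scanning a live label creates its extension along every arc $e$ of $G_q$ leaving $v$. If the extension has time at least $\theta+p$, it becomes a source of the window containing its time. Otherwise, it enters the queue if $e\in H_i$. Scanning a label that is not live creates nothing.

Every proposal made at time $\theta$ has time at least $\theta$, and those made in step 3(b) have time at least $\theta+1$. Hence settled entries never change, and every window has all its sources before it is run. At termination, all finite entries are settled, and $A[v,q]$ is nondecreasing in $q$.

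By Lemma 4.1(a), the priorities removed during a run are nondecreasing. This gives the usual property of Dijkstra's algorithm:

(∗) *If a label at a vertex that is not retired enters the queue, then the run scans a label at that vertex with no larger key.*

**Lemma 4.2.** *Algorithm 1 takes expected $\tilde O(m/\varepsilon^9)$ time.*

*Proof.* Fix a search. Suppose $v$ is first scanned in the window starting at $\theta_0$. Then it is retired for all windows starting at or after $\theta_0+p+5\sigma\lambda$. So it is scanned in at most $2+5\sigma/\eta=O(1/\rho)$ windows, and at most $N$ times in each.

The search therefore creates $O(Nm/\rho)$ labels, including at most $n$ seeds. Each label causes at most two proposals and enters at most $N$ queues. A run touches only the labels it receives or creates. With preprocessing, the search takes expected $\tilde O(m/\varepsilon)$ time.

There are $O(K\Lambda/\eta)=\tilde O(\varepsilon^{-8})$ searches. Settling the entries makes $O(m/\eta)$ further proposals. □

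**Lemma 4.3.** *The route of every finite entry is $\varepsilon$-feasible.*

*Proof.* The route $P$ is a concatenation of single arcs from step 3(a) and reported walks. We assign a number $\psi(x)$ to each position. At the start of a nonempty piece, it is the nominal charge $q$ from which the piece was generated. Inside the piece, it is $q$ minus the $c_2$-consumption so far. At the end of $P$, it is the nominal charge of the entry.

Proposals only lower the charge, so $c_2(P[x,y])\le\psi(x)-\psi(y)$ for $x\le y$. A walk reported from nominal charge $q$ lies in $G_q$. Together with (3), this gives

$$q_{\min}-R\le\psi(x)\le U(x)+2\sigma+R.$$

Since $4R\le\gamma\Lambda=\rho^2/2$ and $U(x)\ge\varepsilon\ge\rho$, we obtain

$$c_2(P[x,y])\le U(x)+\gamma\Lambda+4R\le U(x)+\rho^2\le(1+2\rho)U(x).$$

Divide by $1+2\rho$. On the left, gains return to their original values. Positive consumptions are multiplied by $(1-2\rho)/(1+2\rho)\ge1-4\rho\ge1-\varepsilon$. Thus (1) holds for $c-\varepsilon c^+$. □

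### 4.4 Optimality of the travel time

We first show that a search either keeps up with a walk of small variation or beats some prefix of it by a definite amount.

**Lemma 4.4.** *Fix a search $(q,\lambda)$. Let $Q$ be a walk in $G_q$ from $x$, with $\mathrm{var}(Q)\le\sigma$ and $A[x,q]<\infty$. Suppose all subwalks of $Q$ of length at most $9\sigma$ are preserved. For each position $y$ of $Q$, define*

$$B(y)=A[x,q]/\lambda+\eta+\ell(Q[x,y]).$$

*Then the search reports a pair $(\tau,Y)$ ending at some position $y$ of $Q$ such that*

$$\tau/\lambda+c_2(Y)\le B(y)-\mu,$$

*where either $\mu=\rho\sigma$, or $\mu=0$ and $y$ is the end of $Q$.*

*Proof.* Assume that no report satisfies the inequality with $\mu=\rho\sigma$. Call a label *good for $y$* if it sits at $y$ and has key at most $B(y)$. For any label, $\tau/\lambda+c_2(Y)$ equals its key minus $\rho\,\mathrm{var}(Y)$. Our assumption therefore implies three facts.

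(i) Every label at $y$ has key greater than $B(y)-\sigma$.

(ii) Every good label is live.

(iii) A vertex with a good label has no pump.

The seed of $A[x,q]$ is good for $x$, because $p-1\le\eta\lambda$. Let $y_0$ be the last position for which some source is good, and let the window of that source start at $\theta$. A live label in this window has key at least $\theta/\lambda-2\sigma$. In particular,

$$B(y_0)\ge\theta/\lambda-2\sigma. \tag{4}$$

Let $Q'$ be the longest subwalk of $Q$ starting at $y_0$ with $t(Q')\le8\sigma\lambda$. Its length is at most $9\sigma$, so it is preserved in some repetition $i$. We claim that run $i$ of this window scans a good label for every position of $Q'$.

Suppose a good label for $y$ enters the queue, as happens for $y_0$. By (ii), $B(y)\ge\theta/\lambda-2\sigma$. If $y$ were retired, an earlier label at $y$ would have key less than $\theta/\lambda-5\sigma+2\sigma$, contrary to (i). By (∗), the run therefore scans a good label at $y$, and this label is live.

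Its extension along the next arc of $Q$, if there is one, is good for the next position. By the choice of $y_0$, this extension is not a source, so its time is less than $\theta+p$. If the arc belongs to $Q'$, then it belongs to $H_i$ by (iii), and the extension enters the queue. The claim follows by induction.

If $Q'$ reaches the end of $Q$, the good label there gives the required report with $\mu=0$.

Otherwise, let $y$ be the position just after $Q'$. We have created a label at $y$ with time at most $\theta+p-1$. Its key is at most $\theta/\lambda+\eta+2\sigma\le\theta/\lambda+3\sigma$. On the other hand, (4) and the maximality of $Q'$ give

$$B(y)=B(y_0)+\ell(Q[y_0,y])>(\theta/\lambda-2\sigma)+8\sigma-2\sigma=\theta/\lambda+4\sigma.$$

This contradicts (i). □

Now fix a reference route $P$. Let $t^*(x)$ and $q^*(x)$ be its time and charge at position $x$. For an entry with $A[x,q]\le t^*(x)$, define its *lead* as

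$$S=t^*(x)+1-A[x,q]\in[1,T+1]$$

and its *worth* as $q+\gamma\ln S$. Let $\Phi(x)$ be the largest worth of such an entry, or $-\infty$ if there is none. Our goal is to show that $\Phi$ is finite at the end of $P$.

**Lemma 4.5.** *Suppose $(x,r,\tau)$ is proposed with $\tau\le t^*(x)$, and let $a=r+\gamma\ln(t^*(x)+1-\tau)$. If $a\ge-R$, then $\Phi(x)\ge\min\{U(x),a\}-\eta$.*

*Proof.* We have $r\ge a-\gamma\Lambda\ge q_{\min}$, so the proposal addresses an existing entry. This entry has final value at most $\tau$ and nominal charge at least $\min\{r,U(x)\}-\eta$. The logarithmic term is nonnegative, and the bound follows. □

**Lemma 4.6.** *If $\mathcal E$ holds, then $\Phi$ is finite at the end of $P$.*

*Proof.* Call a position $x$ *tracked* if $\Phi(x)\ge q^*(x)-2\eta$. The first position is tracked, by the initial proposal. We show that for any tracked position $x$, either $\Phi$ is finite at the end of $P$ or a later position is tracked. This proves the lemma.

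Choose an entry $A[x,q]$ with lead $S$ and worth at least $q^*(x)-2\eta$. We may assume that $q\le q^*(x)$. Indeed, otherwise we replace $q$ by $q^*(x)$ rounded down to the grid. This does not increase the entry, and it leaves a worth of at least $q^*(x)-\eta$.

By (2), there is a price $\lambda=\kappa S/\gamma$ with $1\le\kappa\le1+1/K$. Let $Q$ be the longest subwalk of $P$ that starts at $x$, lies in $G_q$ and has variation at most $\sigma$. It may have no arcs. Apply Lemma 4.4 to obtain $y$, $\mu$ and a report $(\tau,Y)$.

*The search step.* Put

$$\Delta=c_2(Y)-c_1(P[x,y])-\eta+\mu,\qquad S'=t^*(y)+1-\tau.$$

By (3), $|\Delta|\le R$. The inequality of Lemma 4.4 rearranges to

$$S'\ge S+\lambda\Delta=S(1+z),\qquad\text{where } z=\kappa\Delta/\gamma.$$

Since $|z|\le2R/\gamma\le1/2$, we have $S'>0$. As $S'$ is an integer, it follows that $S'\ge1$, that is, $\tau\le t^*(y)$. Using $\ln(1+z)\ge z-z^2$, we also get

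$$\gamma\ln(S'/S)\ge\kappa\Delta-\kappa^2\Delta^2/\gamma\ge\Delta-R/K-4R^2/\gamma=\Delta-2\eta.$$

The report proposes the charge $q-c_2(Y)$, and

$$q-c_2(Y)+\gamma\ln S'\ge q^*(x)-c_1(P[x,y])+\mu-5\eta.$$

The right-hand side is at least $-\sigma-5\eta\ge-R$. Lemma 4.5 now yields

$$\Phi(y)\ge\min\{\,U(y)-\eta,\ \ q^*(x)-c_1(P[x,y])+\mu-6\eta\,\}. \tag{5}$$

If $y$ is the end of $P$, we are done.

*The arc step.* Otherwise, let $e$ be the next arc of $P$, let $y'$ be the position after it, and write $P'=P[x,y']$. We claim that

$$\Phi(y)-c_2(e)\ge q^*(y')-\eta. \tag{6}$$

For the first term of (5), this follows from $U(y)-c_2(e)\ge q^*(y)-c(e)\ge q^*(y')$.

For the second term, let $\omega=q^*(x)-c(P')-q^*(y')\ge0$ be the energy that the reference route loses to ceilings on $P'$. Since $c_2(e)\le c_1(e)$, the second term minus $c_2(e)$ is at least

$$q^*(y')+\omega+\rho\,\mathrm{var}(P')+\mu-6\eta.$$

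It thus suffices to show that $\omega+\rho\,\mathrm{var}(P')+\mu\ge\rho\sigma=5\eta$. This is clear if $\mu=\rho\sigma$ or $\mathrm{var}(P')>\sigma$.

In the remaining case, $y$ is the end of $Q$ and $\mathrm{var}(P')\le\sigma$. The maximality of $Q$ then forces $y'\notin G_q$. Hence

$$q^*(y')\le U(y')<q-2\sigma\le q^*(x)-2\sigma,$$

which gives $\omega>\sigma$. This proves (6).

When the entry attaining $\Phi(y)$ is settled, step 3(a) makes a proposal along $e$ with the same lead. Apply Lemma 4.5 to it, with $a=\Phi(y)-c_2(e)$. By (6), $a\ge-\eta\ge-R$, and $\Phi(y')\ge q^*(y')-2\eta$. So $y'$ is tracked, and it comes strictly after $x$. □

Lemmas 4.2, 4.3 and 4.6, with the normalization of Section 3.2, give the main theorem.

**Theorem 4.7.** *Let $0<\varepsilon<1$. Consider a directed network with $m$ arcs, nonnegative travel times, consumptions of either sign, and ceilings in $[\varepsilon U,U]$, where all data are integers of absolute value at most $W$. In expected $m\varepsilon^{-9}\,\mathrm{polylog}(mW/\varepsilon)$ time, one can compute an implicit representation of $\varepsilon$-feasible routes from $s$. With probability at least $1-1/m$, it contains a route of time at most $OPT(v)$ to every reachable vertex $v$.*

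The representation consists of the predecessor pointers and the stored pumps. Explicit lists of arcs cannot be required, since a route may need exponentially many turns of a charging loop.

## 5 EV Routing with Unchanged Consumption

The margin can be placed on the benchmark instead of on the output. Call a route *$\varepsilon$-safe* if it is feasible for the consumptions $c+\varepsilon c^+$.

**Corollary 5.1.** *Under the assumptions and within the bounds of Theorem 4.7, one can compute exactly feasible routes that are no slower than any $\varepsilon$-safe route to the same destination.*

*Proof.* Let $j=\lceil1/\varepsilon\rceil$. Multiply positive consumptions by $j+1$, and multiply gains and ceilings by $j$. Every $\varepsilon$-safe route is feasible in the new instance. Apply the theorem with parameter $1/(j+1)$. The relaxed instance is exactly the original one scaled by $j$. □

Next, we return to battery-swaps, with $U(v)=U$ for all $v$. We allow regenerative braking under a physical assumption. Suppose there are potential energies $h:V\to[0,h_{\max}]$ and a number $0<\beta\le1$ such that every arc $e=(u,v)$ other than a swap satisfies

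$$c(e)-\beta c^+(e)\ge h(v)-h(u). \tag{7}$$

That is, at least a $\beta$ fraction of the energy drawn is dissipated, and no descent returns more energy than it releases. Networks without regenerative braking satisfy (7) with $h=0$ and $\beta=1$.

**Corollary 5.2.** *Suppose (7) holds for known $\beta$ and $h_{\max}$, and let $\varepsilon'=\varepsilon\beta U/(2(U+h_{\max}))$. In expected $\tilde O(m/\varepsilon'^9)$ time, with probability at least $1-1/m$, one can compute a route of time at most $OPT(v)$ to every reachable $v$. These routes are feasible for the true consumptions when the start and every swap supply a full battery of capacity $(1+\varepsilon)U$.*

*Proof.* Apply Theorem 4.7 with $\varepsilon'$. Let $Q$ be a subwalk of an output route that contains no swap. Then $c(Q)-\varepsilon'c^+(Q)\le U$, while (7) gives $c(Q)-\beta c^+(Q)\ge-h_{\max}$.

Subtracting and using $\varepsilon'\le\beta/2$, we get $c^+(Q)\le2(U+h_{\max})/\beta$. Hence $c(Q)\le(1+\varepsilon)U$. Now apply (1) to each maximal subwalk without a swap. □

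In particular, the swap problem without regenerative braking takes $\tilde O(m/\varepsilon^9)$ time, however many stations there are.

Two further constraints from [18] can be enforced exactly, each at the cost of a factor $k+1$ in the running time. To allow at most $k$ swaps, take $k+1$ copies of the network and let each swap lead to the next copy. To visit $k$ cities in a given order from $s$, join copy $i-1$ to copy $i$ by a free arc at the $i$th city.

Some relaxation is unavoidable in polynomial time unless P = NP. The following observation suggests that, for near-linear time, it has to concern the energy. Its staircase of weights is of the kind used in [17].

**Proposition 5.3.** *Given a directed graph and pairs $(u_1,v_1),\ldots,(u_k,v_k)$, one can build in linear time a battery-swap instance in which a given target is reachable if and only if the graph has a path from $u_i$ to $v_i$ for every $i$.*

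*Proof.* Let $U=k$, and give the original arcs consumption zero. Add stations $z_0,\ldots,z_k$, with source $z_0$ and target $z_k$. Add arcs $(z_{i-1},u_i)$ of consumption $k-i$ and arcs $(v_i,z_i)$ of consumption $i$.

We may assume that the vehicle swaps at every station it visits. It can drive from $z_{i-1}$ directly to $z_j$ if and only if $j\le i$ and $u_i$ has a path to $v_j$. The station index thus rises by at most one at a time, and it can rise from $i-1$ to $i$ exactly when $u_i$ has a path to $v_i$. □

An algorithm that keeps the energy constraint exact and has *any* finite approximation ratio for time must therefore solve this multi-pair reachability problem. We know of no near-linear time algorithm for it.

## 6 Concluding Remarks

We have shown that, for integer data and with a small energy margin, fastest EV routes can be found in randomized near-linear time. The result allows any number of recharges, a saturating battery and energy-gaining cycles. It is a theoretical bound: the power of $1/\varepsilon$ and the logarithmic factors are large, and we have not optimized them.

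One question remains open. In a general network, an $\varepsilon$-feasible route may exploit a cycle that gains energy only because of the margin. Corollary 5.1 avoids this by changing the benchmark, and Corollary 5.2 avoids it by assumption (7). We do not know whether a slightly larger battery alone permits near-linear time for arbitrary signed consumptions.
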